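# Minimax Optimal Fairness-aware Positive and Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In medical diagnosis and risk assessment, fair classifiers must often be learned from records that confirm only some of the positive cases. Wu and He proposed a post-processing method for this Positive and Unlabeled Learning (PUL) problem. Their main theorem asserts consistency under continuity assumptions, given a consistent estimate of the probability of the unobserved label. We replace this limit statement with optimal rates. We give a model-agnostic linear program, RankPUL, with finite-sample bounds on unfairness and risk that need no continuity assumption. For $\beta$-smooth regression functions in dimension $d$, margin exponent $\alpha$ and unknown label frequency, it attains the minimax rate under equalized odds, which we show to be

$$
m^{-1/2}+\Big(\frac{\log m}{m}\Big)^{\frac{\beta(1+\alpha)}{2\beta+d}}+\kappa\Big(\frac{\log m}{m}\Big)^{\frac{\beta}{2\beta+d}} .
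$$

Here $m$ is the effective number of labels and $\kappa$ bounds the gap between the base rates of the two groups. The bounds match up to constants for all $\alpha,\beta,d$ and $\kappa$. The last term is not improved by any margin condition. It disappears under equal opportunity, and also when the label frequency is known.

## 1 Introduction

Automated decisions about patients, borrowers and defendants are expected to distribute their errors evenly across social groups. The data behind these decisions are often one-sided. A recorded diagnosis confirms a disease, while a missing one confirms nothing. A learner may therefore have to equalize false positive rates without seeing a single confirmed negative example.

Wu and He [21] formulated this problem and proposed the FairPUL framework. Their Theorem 1 states that its expected unfairness tends to zero and its expected risk tends to that of the optimal fair classifier. The theorem gives no rate, and it assumes that both the true and the estimated scores are continuously distributed. It also assumes that the probability of the hidden label is estimated consistently. This requires learning the label frequency $c$, the probability that a positive example is labeled. We show that this step can be the main statistical cost of fairness.

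Our contributions are the following.

- We prove a finite-sample guarantee for post-processing an arbitrary score (Theorem 1). A relative error $\rho$ in $c$ costs $\rho^{1+\alpha}$ under equal opportunity and $\rho^{1+\alpha}+\kappa\rho$ under equalized odds.
- We obtain the consistency conclusion of [21], for our method, from $L_1$ consistency alone. When $c$ is identified by the standard anchor condition, we obtain it without any assumed estimator (Theorem 2).
- We determine the minimax rates up to constants, with $c$ known or unknown (Theorem 3). This covers all parameters for equalized odds, and the usual range $\alpha\beta\le d$ for equal opportunity.

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 develops the framework, Section 5 establishes its optimality, and Section 6 concludes. Full proofs are in the appendices.

## 2 Related Work

### 2.1 Positive and Unlabeled Learning

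We use the single-training-set model of Elkan and Noto [7]; see [2] for a survey. Identifiability and estimation of the class prior are studied in [3, 9, 15], and risk bounds that track the label frequency appear in [6]. Reeve and Kabán [16] estimate unknown noise rates from the extrema of a fitted regression function. They show that, without a fairness constraint, the fast rates of Audibert and Tsybakov [1] survive up to a logarithm. Our results show that this conclusion fails by a polynomial factor under equalized odds.

### 2.2 Fairness in Classification

Hardt et al. [10] introduced the two criteria and randomized post-processing in ROC space, on which our linear program builds. Woodworth et al. [20] analyze such corrections on a held-out sample. Chzhen et al. [5] prove the consistency theorem for equal opportunity that [21] adapts. Further finite-sample guarantees are given in [13, 22].

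The closest minimax results assume fully labeled data. Zeng et al. [23] treat demographic parity. Hou and Zhang [11] give distribution-free fairness guarantees for several criteria, and excess risk bounds for equal opportunity that are optimal up to logarithms. They work with a positive fairness tolerance and assume that the optimal decision boundary has probability zero. Under exact equalized odds that boundary can contain an entire group, which our analysis allows.

For corrupted labels, [4, 8, 19] relate true and observed fairness metrics and study how to correct or audit them. To our knowledge, no earlier work gives minimax rates for fair PUL, or matching smoothness and margin rates for equalized odds even when $c=1$.

## 3 Problem Definition

An example consists of features $X\in\mathbb R^d$, a group $S\in\{0,1\}$, a hidden class $Y\in\{0,1\}$ and a labeling indicator $L\in\{0,1\}$. We observe independent copies of $(X,S,L)$. Write $\mathbb P_s,\mathbb E_s$ for conditioning on $S=s$, and let

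$$
\eta=\mathbb P(Y=1\mid X,S),\quad p_s=\mathbb P(S=s),\quad \pi_s=\mathbb E_s\eta,\quad \pi=\mathbb E\eta .
$$

Throughout, $p_s,\pi_s,1-\pi_s\ge 1/M$ for a constant $M$, and $|\pi_1-\pi_0|\le\kappa$ for some $\kappa\in[0,1]$.

A classifier is a function $g(x,s)\in[0,1]$, the probability of predicting 1. Its acceptance, true positive and false positive rates are

$$
A_s(g)=\mathbb E_s g,\qquad T_s(g)=\frac{\mathbb E_s[\eta g]}{\pi_s},\qquad F_s(g)=\frac{\mathbb E_s[(1-\eta)g]}{1-\pi_s}.
$$

Its misclassification risk is $\mathcal R(g)=\sum_s p_s[\pi_s(1-T_s)+(1-\pi_s)F_s]$.

**Definition 1 (Unfairness).** Under Equalized Odds (EO) and Equal Opportunity (EOP), respectively,

$$
\Delta(g)=\tfrac12\big(|T_1-T_0|+|F_1-F_0|\big),\qquad \Delta(g)=|T_1-T_0| .
$$

A classifier is *fair* if $\Delta(g)=0$, and $\mathcal R^*$ is the least risk of a fair classifier.

These are the metrics of [21]. Allowing randomized classifiers can only lower the benchmark $\mathcal R^*$.

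## 4 The Proposed RankPUL Framework

### 4.1 Labeling Mechanism in PUL

**Assumption 1 (Selected Completely At Random).** $\mathbb P(L=1\mid X,S,Y)=cY$ for some $c\in(0,1]$.

Thus $f:=\mathbb P(L=1\mid X,S)=c\eta$ and $q_s:=\mathbb P_s(L=1)=c\pi_s$. Put $D_s=T_s-A_s$ and $J_s=T_s-F_s$.

**Lemma 1.** For every classifier,

$$
T_s=\mathbb E_s[g\mid L=1],\qquad J_s=\frac{D_s}{1-\pi_s},\qquad \mathcal R=\pi+\sum_s p_s\big[(1-2\pi_s)T_s-D_s\big].
$$

*Proof.* The first identity follows from $f=c\eta$. The others follow from $A_s=\pi_sT_s+(1-\pi_s)F_s$. ∎

So $T_s$ and $D_s$ can be estimated without knowing $c$, while $F_s$ cannot. The standard way to identify $c$ is the **anchor condition** $\operatorname{ess\,sup}\eta=1$ [3, 15], which gives $c=\operatorname{ess\,sup}f$.

**Remark.** Some identifying condition is needed. Otherwise every $c\in[\operatorname{ess\,sup}f,1]$ fits the observed law. EO requires $D_1(c-q_0)=D_0(c-q_1)$. If this holds for two values of $c$ and $q_0\ne q_1$, then $D_0=D_1=0$, and the classifier is no better than a constant.

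### 4.2 Optimal Fair Classifier in PUL

For $\lambda\in\mathbb R^2$, with $\lambda_2=0$ under EOP, define the affine functions

$$
\Lambda_s(v)=\Big(p_s+\frac{(2s-1)\lambda_1}{\pi_s}\Big)v-\Big(p_s+\frac{(2s-1)\lambda_2}{1-\pi_s}\Big)(1-v).
$$

The next lemma is the familiar Lagrangian characterization (compare [5, 11, 22]), with ties allowed.

**Lemma 2.** An optimal fair classifier exists. A fair $g^*$ is optimal if and only if, for some $\lambda$, almost surely $g^*=1$ where $\Lambda_S(\eta)>0$ and $g^*=0$ where $\Lambda_S(\eta)<0$. In that case every fair $g$ satisfies

$$
\mathcal R(g)-\mathcal R^*=\sum_s\mathbb E_s\big[|\Lambda_s(\eta)|\,|g-g^*|\big]. \tag{1}
$$

Fix such a pair $(g^*,\lambda)$, and mark the rates of $g^*$ with a star. Choose thresholds $t_s\in[0,1]$ with

$$
\mathbb P_s(\eta>t_s)\le A_s^*\le\mathbb P_s(\eta\ge t_s).
$$

When $\Lambda_s(1)>0$, we require the choice $t_s=\inf\{v\in[0,1]:\Lambda_s(v)>0\}$, which is admissible by Lemma 2.

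A *threshold rule* on a score is 1 above a threshold, 0 below it, and constant on ties. Let $g^\circ$ be the threshold rule on $\eta$ at $t_s$ with acceptance rate $A_s^*$. The *slack* of group $s$ is $\sigma_s=T_s(g^\circ)-T^*\ge0$.

**Assumption 2 (Margin with exponent $\alpha\ge0$).** For some such choice of $(g^*,\lambda,t_0,t_1)$, each group satisfies either $\sigma_s\ge1/M$ or

$$
\mathbb P_s(|\eta-t_s|\le v)\le Mv^\alpha\quad\text{for all }v>0. \tag{2}
$$

Every distribution satisfies this assumption with $\alpha=0$. Inequality (2) is the usual margin condition [1], placed at the fair thresholds. It is waived for a group in which EO already forces $g^*$ well below the ROC curve.

**Lemma 3.**

(a) For every $g$ there is a fair $\bar g$ with true positive rate $\min_sT_s(g)$ and $\mathcal R(\bar g)\le\mathcal R(g)+2\Delta(g)$.

(b) Under Assumption 2, a fair $g$ with true positive rate $T$ satisfies, for all $v>0$,

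$$
|T-T^*|\le M^2\big(v^\alpha+(\mathcal R(g)-\mathcal R^*)/v\big).
$$

Lemmas 2 and 3 are proved in Appendix A.

### 4.3 RankPUL for Fairness-aware PUL

The inputs are a score $\hat f(x,s)\in[0,1]$, an estimate $\hat c>0$, and a validation sample $V$ of size $n$ that is independent of $\hat f$. Let $\mathcal H$ be the convex class of classifiers $\phi_s(\hat f(x,s))$ with $\phi_0,\phi_1$ nondecreasing.

**Algorithm 1 (RankPUL).**

1. Compute the empirical versions $\hat p_s,\hat q_s,\hat A_s$ on $V$. Let $\hat T_s(g)$ be the average of $g$ over the labeled examples of group $s$, and $\hat D_s=\hat T_s-\hat A_s$.
2. Set $\hat\pi_s=\min\{\hat q_s/\hat c,1\}$ and $\hat\pi=\sum_s\hat p_s\hat\pi_s$.
3. Return a classifier $\hat g\in\mathcal H$ that minimizes
$$(1-2\hat\pi)\hat T_0(g)-\sum_s\hat p_s\hat D_s(g)$$
subject to $\hat T_0=\hat T_1$ and, under EO, $(1-\hat\pi_1)\hat D_0=(1-\hat\pi_0)\hat D_1$.

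If any quantity is undefined, we return $\hat g=0$. Step 3 is a linear program in the values of $\phi_s$ at the observed scores, and constant classifiers are always feasible. Its solution is extended as a step function. The algorithm uses only the ranking induced by $\hat f$ and needs none of $\alpha,\kappa,M$.

### 4.4 Finite-sample Guarantee and Consistency of RankPUL

For any fixed nondecreasing function $\psi$, put $e=|\psi(\hat f)-\eta|$ and

$$
\mathcal E=\max_s\Big(\frac{2}{\pi_s}\mathbb E_s\big[e\,\mathbf 1\{|\eta-t_s|\le2e\}\big]-\sigma_s\Big)_+ .
$$

In this section $C$ denotes constants that depend only on $M$ and $\alpha$. We have

$$
\mathcal E\le C\max_s\mathbb E_se\qquad\text{and}\qquad \mathcal E\le C\|e\|_\infty^{1+\alpha}. \tag{3}
$$

The first bound is immediate. The second follows from (2) or, in a group with slack, from

$$
(2M\,\mathbb E_se-1/M)_+\le C(\mathbb E_se)^{1+\alpha}. \tag{4}
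$$

**Theorem 1 (Finite-sample properties).** Let Assumptions 1 and 2 hold, and fix any score $\hat f$ and any $\delta\in(0,1)$. Put

$$
\epsilon=\sqrt{\frac{\log(2/\delta)}{nc}},\qquad \rho=\Big|\frac{\hat c}{c}-1\Big|,\qquad
u=\begin{cases}\epsilon&\text{under EOP},\\ \epsilon+\kappa\rho&\text{under EO}.\end{cases}
$$

With probability at least $1-\delta$, simultaneously for all $\hat c$ with $\rho\le1/(4M)$,

$$
\Delta(\hat g)\le Cu,\qquad |\mathcal R(\hat g)-\mathcal R^*|\le C\big(u+\rho^{1+\alpha}+\mathcal E\big).
$$

Under EOP, the first bound holds for every $\hat c>0$.

*Proof Sketch.* An error in $c$ rescales $J_0$ and $J_1$ by factors that differ by only $O(\kappa\rho)$, which gives fairness. For the risk, we threshold $\hat f$ at the acceptance rates of $g^*$ and mix with constants to obtain a feasible competitor. The error in the objective is then $O(\rho|T-T^*|)$, which Lemma 3 reduces to $O(\rho^{1+\alpha})$. Appendix B gives the full proof. ∎

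The fairness bound does not depend on the quality of the score.

**Theorem 2 (Asymptotic properties).** Let Assumption 1 hold, and suppose that one of the following holds as $n\to\infty$. Hats on $\mathbb P$ and $\mathbb E$ denote averages over $V$.

(a) $\mathbb E|\hat f-\eta|\to0$, and $\hat c=\hat{\mathbb P}(L=1)/\hat{\mathbb E}\hat f$.

(b) $\mathbb E|\hat f-f|\to0$, the anchor condition holds, and

$$
\hat c=\sup_t\frac{\hat{\mathbb P}(L=1,\ \hat f\ge t)}{\hat{\mathbb P}(\hat f\ge t)+n^{-1/4}} .
$$

Then $\mathbb E\Delta(\hat g)\to0$ and $\mathbb E|\mathcal R(\hat g)-\mathcal R^*|\to0$, under both EO and EOP.

The proof is in Appendix C. Case (a) keeps only the first of the three conditions in Assumption 3 of [21], and drops its Assumption 2. In case (b), $\hat c$ is a variant of the ratio estimators of [3, 9]. The condition on $\hat f$ in (b) holds for every distribution if $\hat f$ is $k$-nearest-neighbor regression of $L$ within each group, on $n$ further examples, with $k\to\infty$ and $k/n\to0$ [18].

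**Remark.** FairPUL estimates $c$ by averaging $\hat f$ over labeled examples, following [7]. When $\hat f\to f$, this average tends to $c\,\mathbb E[\eta\mid Y=1]$, which equals $c$ only if $\eta\in\{0,1\}$ almost surely. Case (b) has no such restriction.

## 5 Minimax Optimality

We now ask whether any method can improve on Theorem 1. Fix $d\ge1$, $\beta>0$ and $\alpha\ge0$. Consider the distributions of Section 3 that satisfy Assumptions 1 and 2 and the following conditions, modeled on [1].

**Assumption 3.** For each $s$, the function $\eta(\cdot,s):[0,1]^d\to[0,1]$ has $\beta$-Hölder norm at most $M$. The law of $X$ given $S=s$ is supported in $[0,1]^d$ and has density at most $M$. It gives mass at least $h^d/M$ to each ball of radius $h\le1$ centered in its support.

The Hölder norm controls derivatives up to order $\lceil\beta\rceil-1$ and the Hölder seminorm of the highest ones. We study two classes $\mathcal P$ of these distributions.

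- **Known frequency:** $c=c_0$, for a given $c_0\in(0,1]$.
- **Unknown frequency:** the anchor condition holds and $c\ge c_0$, for a given $c_0\in(0,1/2]$.

A learner sees $2n$ examples. Set $m=nc_0$ and $\gamma=\beta/(2\beta+d)$, and define $r_m,u_m$ as follows.

| Label frequency | $r_m$ | $u_m$ under EOP | $u_m$ under EO |
|---|---|---|---|
| known | $m^{-\gamma}$ | $m^{-1/2}$ | $m^{-1/2}$ |
| unknown | $(\log m/m)^{\gamma}$ | $m^{-1/2}$ | $m^{-1/2}+\kappa r_m$ |

**Theorem 3 (Minimax rates).** Let $M\ge M_0(d,\alpha,\beta)$. There are constants $C,m_0$, depending only on $(d,\alpha,\beta,M)$, such that the following hold for all $\kappa$, $c_0$ and $m\ge m_0$.

(i) RankPUL, with the base model of Appendix D, satisfies

$$
\sup_{\mathcal P}\mathbb E\Delta(\hat g)\le Cu_m,\qquad \sup_{\mathcal P}\mathbb E|\mathcal R(\hat g)-\mathcal R^*|\le C(u_m+r_m^{1+\alpha}).
$$

(ii) Under EO, and under EOP if $\alpha\beta\le d$, every learner satisfies

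$$
\sup_{\mathcal P}\mathbb E\big[\Delta(\hat g)/u_m+(\mathcal R(\hat g)-\mathcal R^*)_+\big]\ge1/C .
$$

(iii) If $\alpha\beta\le d$, every learner satisfies $\sup_{\mathcal P}\mathbb E(\mathcal R(\hat g)-\mathcal R^*)_+\ge r_m^{1+\alpha}/C$.

Consequently, under EO for all $\alpha,\beta,d$, and under EOP for $\alpha\beta\le d$,

$$
\inf_{\hat g}\sup_{\mathcal P}\mathbb E\big[\Delta(\hat g)+|\mathcal R(\hat g)-\mathcal R^*|\big]\asymp u_m+r_m^{1+\alpha}. \tag{5}
$$

*Proof Sketch.* Part (i) combines Theorem 1 with local polynomial regression. For the term $\kappa r_m$ in (ii), we hide a narrow peak in $f$. It changes $c$ by a relative amount of order $r_m$ and cannot be detected. It also shifts the false positive gap of every useful classifier by order $\kappa r_m$. Full proofs are in Appendices D and E. ∎

Part (ii) shows that the unfairness rate cannot be improved by accepting a slower risk rate. A learner whose unfairness is uniformly $o(u_m)$ has worst-case excess risk bounded away from zero.

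As an example, take $d=2$, $\alpha=\beta=1$ and a fixed $\kappa>0$. With $c$ known, both criteria have rate $m^{-1/2}$. With $c$ unknown, EOP has rate $(\log m/m)^{1/2}$, while EO has rate $(\log m/m)^{1/4}$.

**Remark.** Part (i) also holds for a deterministic classifier. Partition $[0,1]^d$ into cells $Q$ of volume at most $1/n$, draw independent uniform variables $U_Q$ once, and predict $\mathbf 1\{U_Q<\hat g(x,s)\}$ on $Q$. Each $T_s$ and $F_s$ changes by a centered variable of variance at most $M^2/n$.

## 6 Conclusion

We strengthened the consistency theorem for fairness-aware PUL to a finite-sample guarantee for arbitrary scores, and proved that the resulting rates are minimax optimal. An unknown label frequency imposes a first-order cost on equalized odds, proportional to the gap in base rates. Equal opportunity avoids this cost. We leave open the exact EOP rate for $\alpha\beta>d$, and adaptation of the base model to unknown $\beta$.

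## A Proofs of Lemmas 2 and 3

We repeatedly use the following **mixing fact**, in the spirit of [10]. Suppose $g$ has means $(a,b)$ under two probability measures, and $a\le a'\le b'\le b$. Then a convex combination of $g$ and constants has means $(a',b')$. Indeed, $(a',b')$ lies in the triangle with vertices $(a,b),(a,a),(b,b)$. The fact can be applied to each group separately.

**Proof of Lemma 2.** The set of attainable vectors $(T_0,T_1,F_0,F_1)$ is convex. It is compact, by weak-* compactness of $\{0\le g\le1\}$. It is symmetric about the vector of the fair classifier $g\equiv1/2$, so that vector lies in its relative interior.

A linear objective that is bounded below on a convex set admits Lagrange multipliers for affine constraints that hold at a relative interior point [17, Theorem 28.2]. Hence an optimal $g^*$ exists, and for some $\lambda$ it maximizes

$$
\pi-\mathcal R(g)+\lambda_1(T_1-T_0)-\lambda_2(F_1-F_0)=\sum_s\mathbb E_s[\Lambda_s(\eta)g]
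$$

over all $g$. Maximizing the right side is equivalent to the stated sign condition. On fair classifiers the left side equals $\pi-\mathcal R(g)$, which gives the converse and (1). ∎

**Proof of Lemma 3.** (a) Let $T=\min_sT_s(g)$ and $F=\max_sF_s(g)$. Under EOP, scale $g$ down in the group with the larger $T_s$. This does not raise any $F_s$. Under EO, if $F\le T$, the mixing fact gives rates $(F,T)$ in both groups. If $F>T$, use the constant classifier $T$. In every case the risk increases by at most $2\Delta(g)$.

(b) Choose $s$ with $(2s-1)\lambda_1\ge0$, so that $\Lambda_s(1)\ge p_s\ge1/M$. In this group, $g^*$ and $g^\circ$ agree off $\{\eta=t_s\}$ and have the same acceptance rate. Thus $\sigma_s=0$, and (2) holds.

If $\Lambda_s(0)\le0$, then $\Lambda_s(x)=\Lambda_s(1)(x-t_s)/(1-t_s)$. Otherwise $t_s=0$ and $\Lambda_s(x)\ge\Lambda_s(1)x$ on $[0,1]$. In both cases $|\Lambda_s(\eta)|\ge|\eta-t_s|/M$. Splitting according to whether $|\eta-t_s|\le v$ and using (1) gives

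$$
\frac{|T-T^*|}{M}\le\mathbb E_s|g-g^*|\le Mv^\alpha+\frac{M(\mathcal R(g)-\mathcal R^*)}{v}. \qquad∎
$$

## B Proof of Theorem 1

We may assume that $\epsilon$ is smaller than a constant depending on $M$, since otherwise both bounds are trivial.

**Step 1: Concentration.** The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [14] states that an empirical distribution function from $k$ samples has uniform error above $x$ with probability at most $2e^{-2kx^2}$. The same error bound then holds for the means of all nondecreasing $\phi$ with values in $[0,1]$, because $\phi=\int_0^1\mathbf 1\{\phi>v\}\,dv$.

The numbers of examples and of labeled examples in each group have means at least $nc/M^2$. Apply multiplicative Chernoff bounds to these counts, and DKW conditionally on each count. With probability at least $1-\delta$, for both groups,

$$
|\hat p_s-p_s|,\quad |\hat q_s/q_s-1|,\quad \sup_{\mathcal H}|\hat T_s-T_s|,\quad \sup_{\mathcal H}|\hat A_s-A_s|\ \le\ \epsilon_1:=C\epsilon .
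$$

We work on this event, which does not involve $\hat c$, and take $\epsilon_1\le1/(4M)$.

Let $k=c/\hat c$, so $|k-1|\le2\rho\le1/(2M)$. Then $\hat\pi_s\le1-1/(4M)$ and $|\hat\pi_s-k\pi_s|\le\epsilon_1$. In particular, $|\hat\pi-\pi|\le C(\epsilon+\rho)$. The ratios $\theta_s=(1-\hat\pi_s)/(1-\pi_s)$ are at least $1/(4M)$ and satisfy

$$
\theta_s=1+(1-k)\frac{\pi_s}{1-\pi_s}+O(\epsilon),\qquad\text{so}\qquad|\theta_1-\theta_0|\le C(\epsilon+\kappa\rho). \tag{6}
$$

**Step 2: Fairness.** The first constraint gives $|T_1(\hat g)-T_0(\hat g)|\le2\epsilon_1$, whatever $\hat c$ is. Under EO, the second gives $\hat D_s(\hat g)=j(1-\hat\pi_s)$ for a common $j$ with $|j|\le4M$. By Lemma 1, $J_s(\hat g)=j\theta_s+O(\epsilon)$. Now (6) yields $\Delta(\hat g)\le Cu$.

**Step 3: The error of the score.** Let $\tilde g\in\mathcal H$ be a threshold rule on $\hat f$ with $A_s(\tilde g)=A_s^*$. Put $H=g^\circ-\tilde g$, so $\mathbb E_sH=0$.

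We have $H\le0$ above the threshold of $\tilde g$ and $H\ge0$ below it. Hence $\mathbb E_s[\psi(\hat f)H]\le0$. Likewise $(\eta-t_s)H\ge0$, so

$$
G:=\mathbb E_s[\eta H]=\mathbb E_s\big[|\eta-t_s|\,|H|\big].
$$

Combining these facts,

$$
G\le\mathbb E_s[e|H|]\le G/2+\mathbb E_s\big[e\,\mathbf 1\{|\eta-t_s|\le2e\}\big].
$$

Since $T_s(\tilde g)=T^*+\sigma_s-G/\pi_s$, we obtain $T_s(\tilde g)\ge T^*-\mathcal E$.

**Step 4: A feasible competitor.** Put $\tau=(T^*-\mathcal E-\epsilon_1)_+$ and $\zeta=\mathcal E+2\epsilon_1$. We claim that whenever $0\le y_s\le(D_s^*-\zeta)_+$, some $g'\in\mathcal H$ has $\hat T_s(g')=\tau$ and $\hat D_s(g')=y_s$. If $y_s=0$, use the constant $\tau$ in group $s$. Otherwise

$$
\hat A_s(\tilde g)\le A_s^*+\epsilon_1\le\tau-y_s\le\tau\le\hat T_s(\tilde g),
$$

and the mixing fact applies.

Under EOP, take $y_s=(D_s^*-\zeta)_+$. Under EO, where $D_s^*=(1-\pi_s)J^*$, take

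$$
y_s=(1-\hat\pi_s)\frac{(J^*-M\zeta)_+}{\max(\theta_0,\theta_1)}=\frac{\theta_s}{\max(\theta_0,\theta_1)}(1-\pi_s)(J^*-M\zeta)_+ .
$$

In both cases $y_s$ is in the permitted range and $g'$ satisfies the constraints of Algorithm 1. Moreover $y_s\ge D_s^*-C(u+\mathcal E)$, using (6) under EO.

**Step 5: Risk.** Let $\hat\tau=\hat T_0(\hat g)$. Comparing $\hat g$ with $g'$ gives

$$
(1-2\hat\pi)\hat\tau-\sum_s\hat p_s\hat D_s(\hat g)\le(1-2\hat\pi)T^*-\sum_sp_sD_s^*+C(u+\mathcal E).
$$

By Lemma 1 and Step 1,

$$
\mathcal R(\hat g)-\mathcal R^*\le2(\hat\pi-\pi)(\hat\tau-T^*)+C(u+\mathcal E)\le C\rho|\hat\tau-T^*|+C(u+\mathcal E).
$$

Put $Z=\mathcal R(\hat g)-\mathcal R^*+2\Delta(\hat g)$. Lemma 3(a) gives a fair classifier with excess risk at most $Z$ and true positive rate within $\epsilon_1$ of $\hat\tau$. In particular, $Z\ge0$. Lemma 3(b) and Step 2 now give, for a constant $C_1$ and all $v>0$,

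$$
Z\le C_1\rho\,(v^\alpha+Z/v)+C(u+\mathcal E).
$$

If $\rho>0$, take $v=2C_1\rho$. This yields $Z\le C(u+\rho^{1+\alpha}+\mathcal E)$, which is immediate if $\rho=0$. Finally, $|\mathcal R(\hat g)-\mathcal R^*|\le Z+2\Delta(\hat g)$. ∎

## C Proof of Theorem 2

Apply Theorem 1 with $\alpha=0$, taking $\psi(v)=v$ in case (a) and $\psi(v)=v/c$ in case (b). By (3), $\mathcal E\to0$ in probability. The losses are bounded, so it suffices to show that $\hat c\to c$ in probability.

In case (a), the numerator of $\hat c$ tends to $c\pi$ and the denominator to $\pi$.

In case (b), condition on $\hat f$. By DKW, both empirical probabilities have error $O_{\mathbb P}(n^{-1/2})$ uniformly in $t$. Since $\mathbb P(L=1,\hat f\ge t)\le c\,\mathbb P(\hat f\ge t)$, we have $\hat c\le c$ with probability tending to one.

For the reverse inequality, fix $a\in(0,c/2)$ and let $B=\{\hat f\ge c-2a\}$. Then

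$$
\mathbb P(B)\ge\mathbb P(f\ge c-a)-\|\hat f-f\|_1/a,\qquad \mathbb P(L=1,B)\ge(c-2a)\mathbb P(B)-\|\hat f-f\|_1 .
$$

The anchor condition gives $\mathbb P(f\ge c-a)>0$. Hence $\hat c\ge c-2a-o_{\mathbb P}(1)$, and $a$ is arbitrary. ∎

## D Proof of Theorem 3: Upper Bound

From now on, constants may also depend on $d$ and $\beta$. We train on $n$ examples and use the other $n$ as $V$. The estimator is standard local polynomial regression. We include its analysis to track the dependence on $c$.

**The base model.** Partition $[0,1]^d$ into cubes $Q$ of side $h\asymp r_m^{1/\beta}$. Write $3Q$ and $5Q$ for concentric dilations. Call $(Q,s)$ *active* if $3Q$ contains a training point of group $s$. For an active pair, fit a polynomial of degree less than $\beta$ to $L$ by least squares on the points of group $s$ in $5Q$. Define $\hat f(\cdot,s)$ on $Q$ as this fit, clipped to $[0,1]$. Set $\hat f=0$ for inactive pairs and singular fits. Use $\hat c=c$ if $c$ is known, and otherwise $\hat c=\sup\hat f$, in the manner of [16].

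**A bound on each cube.** Suppose $3Q$ meets the support of group $s$. Let $U(x)$ be the vector of monomials in $(x-x_Q)/h$, where $x_Q$ is the center of $Q$. Let $I=\mathbf 1\{X\in5Q,S=s\}$.

The matrix $h^{-d}\mathbb E[UU^\top I]$ has smallest eigenvalue at least $1/C$. To see this, rescale $5Q$ to a fixed cube. The resulting measure has mass at least $M^{-2}$ and density at most $M$. By compactness, the volume of $\{|v^\top U|\le a\}$ tends to zero as $a\to0$, uniformly over unit vectors $v$. So at least half of the mass lies outside this set for some fixed $a>0$.

By Bernstein's inequality, for $1\le z\le mh^d/C$, the empirical matrix also has smallest eigenvalue at least $1/C$, except with probability $Ce^{-z}$.

Let $f_Q$ be the Taylor polynomial of $f$ at $x_Q$. Then $|f-f_Q|\le Cch^\beta$ on $5Q\cap[0,1]^d$. Each coordinate of $U(L-f_Q)I$ is bounded by $C$, has mean $O(ch^{\beta+d})$, and has second moment $O(ch^d)$. Bernstein's inequality, the normal equations and $nc\ge m$ give

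$$
\sup_Q|\hat f-f|\le Cc\Big(h^\beta+\sqrt{z/(mh^d)}\Big)\quad\text{if }(Q,s)\text{ is active}, \tag{7}
$$

except with probability $Ce^{-z}$. If $Q$ itself meets the support, then $(Q,s)$ is inactive with probability at most $\exp(-nh^d/M^2)\le e^{-z}$.

In Theorem 1 we take $\psi(v)=\min(v/c,1)$, so that $e\le\min(1,|\hat f-f|/c)$.

**Unknown frequency.** Take $z=2\log m$ and a union bound over the $O(m)$ cubes. With probability at least $1-C/m$, every cube meeting the support is active, and $|\hat f-f|\le Ccr_m$ on all active cubes. We have $f\le c$ everywhere and $\operatorname{ess\,sup}f=c$, so $\rho\le Cr_m$. By (3), $\mathcal E\le Cr_m^{1+\alpha}$. Integrating the tail bound of Theorem 1 proves (i).

**Known frequency.** Here $\rho=0$, and it suffices to show $\mathbb E\,\mathcal E\le Cr_m^{1+\alpha}$. At each point of the support, (7) and $e\le1$ show that $e/r_m$ has sub-Gaussian tails over the training sample. Its moments of order up to $\alpha+2$ are therefore bounded.

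For a group with slack, the claim follows from (4) and Jensen's inequality. Otherwise, at a point where $|\eta-t_s|=y$,

$$
\mathbb E[e\,\mathbf 1\{2e\ge y\}]\le Cr_m\min\{1,(r_m/y)^{\alpha+1}\}.
$$

Integrate over $\{y\le r_m\}$ and the shells $\{2^jr_m<y\le2^{j+1}r_m\}$, using (2). The total is at most $Cr_m^{1+\alpha}\big(1+\sum_{j\ge0}2^{-j}\big)$. ∎

## E Proof of Theorem 3: Lower Bounds

All constructions have $p_0=p_1=1/2$. We specify $\eta$ on finitely many fixed, separated cubes in $(0,1)^d$, and extend it by fixed smooth cutoffs with values in $[0,1]$. The Hölder, density and margin constants depend only on $(d,\alpha,\beta)$, which determines $M_0$. The letter $a$ denotes a sufficiently small constant, and $m$ is large. Unless stated otherwise, $c=c_0$.

### E.1 Testing tools

Call $P$ and $P_1,\dots,P_N$ *indistinguishable* if the law of the observed sample under $P$ is within total variation $1/2$ of the uniform mixture of its laws under the $P_j$. Suppose also that nonnegative losses satisfy

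$$
\mathcal L_P(g)+\min_j\mathcal L_{P_j}(g)\ge b\quad\text{for every }g. \tag{8}
$$

Integrating against the minimum of the two laws shows that every learner has expected loss at least $b/4$ under one of these distributions.

Suppose the $P_j$ share the law of $(X,S)$ with $P$, and change $f=c_0\eta$ to $c_0(\eta+\xi_j)$. Suppose the $\xi_j$ have disjoint supports, on which $\eta\ge1/8$ and $c_0\eta\le7/8$. For one observation, $\chi^2(P_j,P)\le64c_0\mathbb E\xi_j^2$, and distinct likelihood ratios have inner product 1 under $P$. Hence the mixture of the sample laws satisfies

$$
\chi^2\le N^{-1}\max_j\big(\exp(128\,m\,\mathbb E\xi_j^2)-1\big). \tag{9}
$$

A value at most 1 implies indistinguishability.

**Hidden peaks.** This is the classical device for lower bounds on estimating a maximum [12]. We use it only when $c$ is unknown. Suppose that, in one or both groups, $\eta=1$ on a fixed cube on which $X$ is uniform. Let $\mu=ar_m$ and $h=r_m^{1/\beta}$. Fix a smooth compactly supported $\varphi$ with $|\varphi|\le1$, $\max\varphi=1$ and $\int\varphi=0$. Place $N\asymp h^{-d}$ disjoint translates $\varphi_j$ of $\varphi(\cdot/h)$ in that cube, in those groups. Define $P_j$ by

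$$
c_j=c_0(1+\mu),\qquad \eta_j=\frac{\eta+\mu\varphi_j}{1+\mu}.
$$

Then $\eta_j$ takes values in $[0,1]$, satisfies the anchor condition, and has bounded Hölder norm. Here $\xi_j=\mu\varphi_j$, so $m\,\mathbb E\xi_j^2\le Ca^2\log m$. Since $N$ grows polynomially in $m$, (9) gives indistinguishability for small $a$.

### E.2 Part (ii) under EO

Take two cubes $B_1,B_2$, with $X$ uniform within each, and define $P$ as follows.

- In group 1, each cube has mass $1/2$, with $\eta=3/4$ on $B_1$ and $\eta=1/4$ on $B_2$.
- In group 0, $B_1$ has mass $1/2+\kappa/8$, with $\eta=1$ on $B_1$ and $\eta=0$ on $B_2$.

Thus $\pi_1=1/2$, $\pi_0=1/2+\kappa/8$ and $\pi\in[1/2,9/16]$.

**The margin assumption.** Choose $\lambda=(p_0\pi_0,\ p_0(1-\pi_0))$. Then $\Lambda_0\equiv0$, and $\Lambda_1$ is increasing with root $t_1=1-\pi\in[7/16,1/2]$. In group 1, let $g^*=\mathbf 1_{B_1}$, which has $(F,T)=(1/4,3/4)$. In group 0, $\mathbf 1_{B_1}$ has rates $(0,1)$, so the mixing fact matches the rates of group 1. By Lemma 2 this $g^*$ is optimal, and $\mathcal R^*=1/4$.

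In group 1, $|\eta-t_1|\ge3/16$ on the support. In group 0, the rule $0.85\cdot\mathbf 1_{B_1}$ has true positive rate $0.85$, and its acceptance rate is at least $1/32$ below $A_0^*=1/2+\kappa/16$. Hence $\sigma_0\ge0.1$.

The same argument applies after any sufficiently small uniform perturbation of $\eta$, with $\lambda$ defined by the perturbed base rates. It then gives $|\eta-t_1|\ge1/8$ and $\sigma_0\ge1/20$. So Assumption 2 holds, for any $\alpha$, for $P$ and all the alternatives below.

**Reduction.** We verify (8), with $b$ a positive constant, for $\mathcal L=\Delta/u_m+(\mathcal R-\mathcal R^*)_+$. Since $u_m\le2$, we need only consider $g$ with $\Delta(g)\le1/32$ and $\mathcal R(g)\le5/16$ under $P$. For such $g$,

$$
\mathcal R(g)\ge\pi(1-T_1)+(1-\pi)F_1-2\Delta\ge\tfrac7{16}(1-J_1)-2\Delta,
$$

so $J_1\ge1/7$. Primes will denote quantities under an alternative. We use $|J_1-J_0|\le2\Delta$, and must show that $\Delta+\Delta'\ge u_m/C$.

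**Case 1: $c$ is known, or $\kappa r_m\le m^{-1/2}$.** In group 1, replace $\eta$ on the support by $\frac12+(1+\xi)(\eta-\frac12)$, where $\xi=am^{-1/2}$. The base rates are unchanged, and (9) gives indistinguishability. Since $J_s=\operatorname{Cov}_s(\eta,g)/(\pi_s(1-\pi_s))$, we have $J_1'=(1+\xi)J_1$ and $J_0'=J_0$. Therefore $2\Delta+2\Delta'\ge\xi/7$.

**Case 2: $c$ is unknown and $\kappa r_m>m^{-1/2}$.** Hide peaks in $B_1$, in group 0. Under each alternative, $\pi_s'=\pi_s/(1+\mu)$, so the gap in base rates is still at most $\kappa$. Also $D_1'=D_1$ and $D_0'=D_0+O(\mu h^d)$. By Lemma 1,

$$
J_s'=\vartheta_sJ_s+O(\mu h^d),\qquad \vartheta_s=\Big(1+\frac{\mu}{1+\mu}\cdot\frac{\pi_s}{1-\pi_s}\Big)^{-1}.
$$

We have $\vartheta_s\in[1/2,1]$ and $|\vartheta_1-\vartheta_0|\ge\kappa\mu/C$. Consequently,

$$
\frac{\kappa\mu}{7C}\le|\vartheta_1-\vartheta_0|J_1\le|\vartheta_1J_1-\vartheta_0J_0|+|J_1-J_0|\le2\Delta'+2\Delta+O(\mu h^d).
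$$

The remainder is negligible, because $\mu h^d=am^{-1/2}\sqrt{h^d\log m}=o(m^{-1/2})$. This proves (ii) under EO. ∎

### E.3 A family with mass near the threshold

Assume $\alpha\beta\le d$. We adapt the hypercube construction of [1]. The two groups are identical, and put mass $1/4$ in each of four cubes. On $B_1,B_2,B_3$, the features are uniform and $\eta$ equals $1,\ 3/4,\ 1/4$, respectively. Translate coordinates so that the fourth cube is $B_4=[-\ell_0,\ell_0]^d$, with $\ell_0$ a small constant.

For small $\nu>0$, let $h_\nu=\nu^{1/\beta}$. Suppose first that $\alpha>0$. Since $h_\nu\le\nu^{\alpha/d}$, we can choose a multiple $\ell$ of $h_\nu$ in $[\nu^{\alpha/d},2\nu^{\alpha/d}]$. Divide $[-\ell,\ell]^d$ into cells of side $h_\nu$, and let $K_i$ be the concentric cube of half the side in cell $i$. Put

$$
K=\bigcup_iK_i,\qquad O=B_4\setminus(-2\ell,2\ell)^d .
$$

Within $B_4$, let $X$ be uniform on $K\cup O$. For signs $z_i\in\{\pm1\}$, set

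$$
\eta=\tfrac12+\nu\sum_iz_i\omega_i+W,\qquad W(x)=3\,\Gamma(x/\ell)\,|x|^{d/\alpha}.
$$

Here $\omega_i$ is a rescaled smooth bump supported in cell $i$ and equal to 1 on $K_i$. The smooth function $\Gamma$ is 0 on $[-1,1]^d$ and 1 outside $(-2,2)^d$. Both take values in $[0,1]$.

If $\alpha=0$, let $\ell$ be the largest multiple of $h_\nu$ not exceeding $\ell_0$, and take $O=\varnothing$ and $W=0$. In both cases $w:=\mathbb P(X\in K)\asymp\nu^\alpha$.

**Smoothness.** The sum of bumps has bounded Hölder norm because $\nu=h_\nu^\beta$. The function $|x|^{d/\alpha}$ is locally $\beta$-Hölder because $d/\alpha\ge\beta$. Its difference from $W/3$ has the form $\ell^{d/\alpha}G(x/\ell)$ for a fixed compactly supported $\beta$-Hölder function $G$. This has norm $O(\ell^{d/\alpha-\beta})=O(1)$.

**Density.** For a ball centered in $K$, a fixed fraction of its volume lies in $K$ at radii up to a constant multiple of $\ell$, and in $O$ at larger radii up to 1. The set $O$ is a union of boxes whose sides are bounded below. Thus Assumption 3 holds.

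**Margin.** Let $\alpha>0$. We have $\eta=1/2\pm\nu$ on $K$ and $\eta\ge1/2+3\nu$ on $O$. Suppose that $|t-1/2|\le2\nu$ and that $|\eta-t|\ge\nu$ on the support. The event $\{|\eta-t|\le v\}$ is null for $v<\nu$. For $\nu\le v\le1/8$, it lies in $K\cup\{|x|^{d/\alpha}\le v\}$, which has mass $O(v^\alpha)$. Larger $v$ are covered by the constant. Hence (2) holds

- at $t=1/2$, for all signs;
- at $t=1/2+2\nu$ and at every $t\in[1/2-2\nu,1/2]$, when all signs are positive.

Because the groups are identical, the Bayes classifier is fair. We may take $\lambda=0$ and $t_s=1/2$, so these distributions belong to $\mathcal P$. For every $g$,

$$
\mathcal R(g)-\mathcal R^*=\mathbb E\big[|2\eta-1|\,|g-\mathbf 1\{\eta>1/2\}|\big]. \tag{10}
$$

### E.4 Part (iii)

**Known frequency.** We use Assouad's argument, with $\nu=am^{-\gamma}$. Flipping one sign gives $m\,\mathbb E\xi^2\le Cm\nu^2h_\nu^d\le Ca^2$, so neighboring sign vectors are indistinguishable by (9). Under two vectors that differ only at $i$, the contributions of $K_i$ to (10) sum to $2\nu\,\mathbb P(X\in K_i)$. Averaging over uniform signs and summing over $i$ gives expected excess risk at least $\nu w/2\asymp r_m^{1+\alpha}$.

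**Unknown frequency.** Take all signs positive and $\nu=\mu/4$. Hide peaks in $B_1$, in both groups, so the groups remain identical. On $B_1$ we have $\eta_j\ge3/4$, and elsewhere

$$
\eta_j-\tfrac12=\frac{\eta-\frac12-2\nu}{1+\mu}.
$$

The margin bound at $1/2+2\nu$ therefore gives Assumption 2 for $P_j$, and (10) holds under $P_j$ as well. On $K$ we have $\eta=1/2+\nu$ and $\eta_j\le1/2-\nu/2$. So (8) holds for the excess risk with $b=\nu w\asymp r_m^{1+\alpha}$. ∎

### E.5 Part (ii) under EOP

Let $P$ be the distribution of E.3 with all signs positive. If $\alpha>0$, take $\nu^\alpha=am^{-1/2}$ and $\xi=4w(1/2+\nu)$. If $\alpha=0$, take a small fixed $\nu$ and $\xi=am^{-1/2}$. In both cases $\xi\asymp am^{-1/2}$.

Obtain $P'$ by changing $\eta$, in group 1 only, to $3/4+\xi$ on $B_2$ and $1/4-\xi$ on $B_3$. The base rates remain equal, and (9) gives indistinguishability.

We check Assumption 2 for $P'$ when $\alpha>0$. Let $g^*$ reject exactly $B_3$ in group 0 and exactly $B_3\cup K$ in group 1. The rejected positive masses are $1/16$ and

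$$
\tfrac14\big(\tfrac14-\xi\big)+w\big(\tfrac12+\nu\big)=\tfrac1{16},
$$

so $g^*$ is fair. With $\lambda_2=0$, the roots of $\Lambda_0$ and $\Lambda_1$ satisfy $1/t_0+1/t_1=4$. Choose $\lambda_1$ so that $t_1=1/2+2\nu$. Then $t_0=1/2-2\nu/(1+8\nu)$. Lemma 2 shows that $g^*$ is optimal, and the argument of E.3 gives (2) at both thresholds.

Now let $g_2,g_3$ be the averages of any classifier $g(\cdot,1)$ on $B_2,B_3$. By (10), its excess risk under $P$ is at least $(1-g_2+g_3)/16$. Either this exceeds $1/32$, or $g_2-g_3\ge1/2$. In the latter case, since $T_0'=T_0$,

$$
\Delta+\Delta'\ge|T_1'-T_1|=\frac{\xi(g_2-g_3)}{4\pi}\ge\frac{\xi}{8}.
$$

Thus (8) holds with a positive constant for $\mathcal L=\Delta/u_m+(\mathcal R-\mathcal R^*)_+$. ∎

### E.6 Proof of (5)

Part (i) gives the upper bound. Since $u_m\le2$, part (ii) gives a lower bound of order $u_m$. If $\alpha\beta\le d$, part (iii) gives one of order $r_m^{1+\alpha}$. If $\alpha\beta>d$, then $\gamma(1+\alpha)>1/2$, so $r_m^{1+\alpha}=O(u_m)$ and part (ii) suffices under EO. ∎
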